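# Convergence Theorems for Derivatives in Quadratic Minimization with Countable Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study whether the derivatives of the Kirihara–Kurokawa–Takahashi iterates converge to the derivative of the solution. For countably many nonexpansive mappings of a separable Hilbert space, we bound the asymptotic mean-square error of the derivative with respect to the linear term by a curvature term, which vanishes for polyhedric constraint sets. When the quadratic part is the identity, this bound is attained by half-space constraints, and no convergent method that reads finitely many constraints per step improves it. For finitely many semialgebraic nonexpansive mappings of $\mathbb R^d$ and step sizes $cn^{-a}$, curvature does no harm. For almost all data, derivatives of every order converge if $0<a<1$, and Jacobians converge if $a=1$ and $c\gamma\ge1$, where $\gamma$ is the modulus of strong positivity. No constraint qualification or Lagrange multiplier is needed. Neither finiteness nor semialgebraicity can be dropped.

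*2020 Mathematics Subject Classification.* 47H09, 47J26, 90C31, 14P10.

*Key words and phrases.* Quadratic minimization, W-mapping, hybrid steepest descent, iterative differentiation, semialgebraic mapping.

## 1. Introduction

Let $A$ be a strongly positive self-adjoint bounded operator on a real Hilbert space $H$. Let $T_1,T_2,\dots$ be nonexpansive mappings whose set $C$ of common fixed points is nonempty. For $u\in H$, denote by $z(u)$ the solution of

$$\min\left\{\tfrac12\langle Ax,x\rangle-\langle u,x\rangle : x\in C\right\}.\tag{1.1}$$

Yamada, Ogura, Yamashita and Sakaniwa [21] gave an iteration for this problem with finitely many mappings. Kirihara, Kurokawa and Takahashi [12] treated countably many. Using the W-mappings $W_n$, they proved that

$$x_{n+1}=\beta_nu+(I-\beta_nA)W_nx_n\tag{1.2}$$

converges strongly to $z(u)$.

In image recovery, $u$ is computed from observed data, and the derivative of $z$ is needed along with $z$. It measures the effect of noise, enters Stein's risk estimate and guides the choice of parameters. A common way to approximate it is to differentiate the iterates [8]. This raises the question of whether the derivatives of $x_n$ converge to those of $z$.

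For other algorithms, Gilbert [9] and Beck [3] proved such convergence when the limiting iteration is a smooth contraction. Bolte, Pauwels and Vaiter [7] treated nonsmooth contractions, and Mehmood and Ochs [14] treated forward–backward methods under partial smoothness and nondegeneracy. Iutzeler, Pauwels and Vaiter [11] allowed vanishing step sizes for smooth strongly convex problems. Another approach differentiates the Karush–Kuhn–Tucker system or a penalized version of it [2, 13], which requires multipliers and regularity.

These results do not cover (1.2). Its contraction factors tend to $1$, and its limiting equation $x=Wx$ does not even contain $u$. Multipliers may also fail to exist for an open set of data.

In this paper, we prove three theorems.

* For any countable family in a separable space, the asymptotic mean-square error of the derivative in $u$ is at most $\Delta/\gamma$. The curvature term $\Delta$ depends on the family only through $C$ (Theorem 4.1).
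* An error of at least $\Delta/\|A\|$ is unavoidable. It occurs for some description of $C$ by half-spaces, whichever convergent method is used, provided that the method reads finitely many constraints per step. For (1.2), it also occurs for a single $C^\infty$ mapping (Theorem 4.2).
* For finitely many semialgebraic mappings of $\mathbb R^d$ and the step sizes stated in the abstract, the derivatives converge for almost all data, however degenerate the constraints are (Theorem 4.3). This covers parameters inside the constraints, and Yamada's hybrid steepest descent method [20] with a nonlinear semialgebraic operator.

To our knowledge, Theorem 4.3 is the first such result for general semialgebraic fixed point constraints without a contraction or nondegeneracy hypothesis on them.

Several ideas come from earlier work. Puiseux expansions and approximate orbits of nonexpansive recursions go back to Bewley and Kohlberg [4], and Puiseux's theorem with parameters is due to Pawłucki [17]. Polyhedric sets are due to Mignot [15] and Haraux [10]. Theorem 4.1 passes from weak to strong convergence in the spirit of Visintin [19]. The smooth counterexample is in the spirit of Bolte and Pauwels [6].

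## 2. Preliminaries

Throughout, $H$ is a separable real Hilbert space, $F(T)$ is the fixed point set of $T$, and $K$ denotes constants independent of $n$. Fix numbers $0<\alpha_i\le b<1$. The W-mapping is $W_n=U_{n,1}$, where

$$U_{n,n+1}=I,\qquad U_{n,k}=\alpha_kT_kU_{n,k+1}+(1-\alpha_k)I\quad(k=n,\dots,1).$$

It is nonexpansive and fixes every common fixed point. If $T_i=I$ for $i>N$, then $W_n=W_N$ for $n\ge N$. If moreover a common fixed point exists, then $F(W_N)=\bigcap_iF(T_i)$ by [18].

We refer to the following assumptions as (H).

* $A$ is bounded and self-adjoint, and $\langle Ax,x\rangle\ge\gamma\|x\|^2$ with $\gamma>0$.
* $0\le\beta_n\le1$, $\beta_n\to0$, $\sum\beta_n=\infty$ and $\sum|\beta_{n+1}-\beta_n|<\infty$.
* The initial point $x_1$ is a Lipschitz function of $u$, for example a constant.

**Theorem 2.1** ([12]). *Assume* (H), *and let $T_1,T_2,\dots$ be nonexpansive with $C=\bigcap_iF(T_i)\neq\emptyset$. Then the iterates* (1.2) *satisfy $x_n(u)\to z(u)$ for every $u\in H$.*

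The point $z=z(u)\in C$ is characterized by

$$\langle u-Az,\,y-z\rangle\le0\qquad(y\in C).\tag{2.1}$$

Adding two such inequalities gives

$$\langle u-u'-A(z(u)-z(u')),\,z(u)-z(u')\rangle\ge0.\tag{2.2}$$

In particular, $z$ is $1/\gamma$-Lipschitz.

**Lemma 2.1** ([1]). *Suppose that $s_{n+1}\le(1-\lambda_n)s_n+\lambda_n\varepsilon_n+\delta_n$, where $s_n,\delta_n\ge0$, $\lambda_n\in[0,1]$, $\sum\lambda_n=\infty$, $\varepsilon_n\to0$ and $\sum\delta_n<\infty$. Then $s_n\to0$.*

For $x\in C$, put $R_x=\bigcup_{\lambda>0}\lambda(C-x)$. The set $C$ is *polyhedric* if $\overline{R_x\cap\omega^\perp}=\overline{R_x}\cap\omega^\perp$ for every $x\in C$ and every normal vector $\omega$ at $x$. Finite intersections of closed half-spaces are polyhedric, because each $R_x$ is closed.

A mapping is *semialgebraic* if its graph is defined by finitely many polynomial equations and inequalities. We use the following facts from [5]. Semialgebraic mappings are closed under composition and first-order definitions. A semialgebraic function on an open set is real analytic off the zero set of a nonzero polynomial, and its graph lies in the zero set of a nonzero polynomial.

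We also use the interpolation inequality on a closed Euclidean ball [16]:

$$\|D^kf\|_\infty\le K\,\|f\|_\infty^{1/(k+1)}\,\|f\|_{C^{k+1}}^{k/(k+1)}.\tag{2.3}$$

## 3. Solution mappings and approximate orbits

Fix $h\in H$ and a Borel probability measure $\mu$ on $H$. For a Lipschitz mapping $f:H\to H$, put

$$\dot f(u,t)=\frac{d}{dt}f(u+th).$$

This derivative exists for each $u$ and almost every $t$. It belongs to $\mathcal H=L^2(H\times[0,1],\mu\otimes dt;H)$. A point mass $\mu$ describes sensitivity along one segment, and a general $\mu$ describes random data. Put

$$\mathcal E(g)=\langle Ag,g\rangle_{\mathcal H},\qquad \Delta=\Delta(C)=\langle h-A\dot z,\dot z\rangle_{\mathcal H}.$$

By (2.2), the integrand of $\Delta$ is nonnegative. For example, let $A=I$ and let $C$ be the unit ball. At a point of norm $r>1$, the integrand is $r^{-1}(1-r^{-1})\|h^\perp\|^2$, where $h^\perp$ is the tangential part of $h$.

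Expanding the square shows that, for $g\in\mathcal H$,

$$\langle h-Ag,g\rangle_{\mathcal H}=\Delta-\mathcal E(g-\dot z)+\langle h-2A\dot z,\,g-\dot z\rangle_{\mathcal H}.\tag{3.1}$$

**Lemma 3.1.** *Let $f_n$ and $f$ be Lipschitz, with $f_n(u)\rightharpoonup f(u)$ for all $u$. If $\{\dot f_n\}$ is bounded in $\mathcal H$, then $\dot f_n\rightharpoonup\dot f$. In any case, $\mathcal E(\dot f-g)\le\liminf\mathcal E(\dot f_n-g)$ for all $g\in\mathcal H$.*

*Proof.* Suppose that $\{\dot f_n\}$ is bounded, and fix $e\in H$ and $0\le s<t\le1$. The functions $u\mapsto\langle f_n(u+th)-f_n(u+sh),e\rangle$ converge pointwise and are bounded in $L^2(\mu)$. Hence their integrals over any Borel set $B$ converge. This means that $\dot f_n-\dot f$ tends to zero when tested against $1_{B\times[s,t]}e$, and such functions span a dense subspace of $\mathcal H$.

For the last assertion, we may assume that the lower limit is finite. We then pass to a subsequence realizing it and use the weak lower semicontinuity of $\mathcal E$. □

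The next lemma is implicit in [10, 15].

**Lemma 3.2.** *If $C$ is polyhedric, then $\Delta=0$.*

*Proof.* Put $\zeta(t)=z(u+th)$ and $\omega(t)=u+th-A\zeta(t)$. Let $t$ be a point where $\zeta$ is differentiable. Both $\zeta'(t)$ and $-\zeta'(t)$ lie in $\overline{R_{\zeta(t)}}$, so $\zeta'(t)\perp\omega(t)$.

Let $y\in C$ satisfy $y-\zeta(t)\perp\omega(t)$. By (2.1), for $s>0$,

$$\langle\omega(t+s),y-\zeta(t+s)\rangle\le0\le\langle\omega(t),\zeta(t)-\zeta(t+s)\rangle=\langle\omega(t),y-\zeta(t+s)\rangle.$$

Subtracting, dividing by $s$ and letting $s\downarrow0$, we get $\langle h-A\zeta'(t),y-\zeta(t)\rangle\le0$. By polyhedricity, we may replace $y-\zeta(t)$ by $\zeta'(t)$. Thus the nonnegative integrand of $\Delta$ vanishes. □

**Lemma 3.3.** *Let $C=\bigcap_iH_i\ne\emptyset$, where the $H_i$ are closed half-spaces. Let $z_k$ be the solution mapping for $C_k=H_1\cap\dots\cap H_k$. Then $\mathcal E(\dot z_k-\dot z)\to\Delta(C)$.*

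*Proof.* The points $z_k(u)$ are bounded. Each weak cluster point lies in $C$ and solves (1.1), so $z_k(u)\rightharpoonup z(u)$. Since every $z_k$ is $1/\gamma$-Lipschitz, Lemma 3.1 gives $\dot z_k\rightharpoonup\dot z$. Now take $g=\dot z_k$ in (3.1). The left side is zero by Lemma 3.2, and the last term tends to zero. □

For the rest of this section we work under the following assumptions, called (S).

* $\Theta\subset\mathbb R^m$ is open and semialgebraic, with $m=0$ allowed. The data are $p=(u,\theta)\in P=\mathbb R^d\times\Theta$.
* For each $\theta$, the mappings $T_{1,\theta},\dots,T_{N,\theta}$ of $\mathbb R^d$ are nonexpansive and have a nonempty set $C_\theta$ of common fixed points. We put $T_{i,\theta}=I$ for $i>N$.
* For each $\theta$, the possibly nonlinear mapping $A_\theta$ of $\mathbb R^d$ is $L$-Lipschitz and satisfies $\langle A_\theta x-A_\theta y,x-y\rangle\ge\gamma\|x-y\|^2$, with $\gamma>0$.
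* $T_{i,\theta}x$ and $A_\theta x$ are semialgebraic in $(x,\theta)$.

Let $z(p)$ be the unique solution of (2.1) for $A_\theta$ and $C_\theta$. It is a semialgebraic function of $p$. Write $W_\theta$ for the mapping $W_N$, and put

$$S_\beta(x,p)=\beta u+(I-\beta A_\theta)W_\theta x.$$

Also put $\nu=(1-\alpha_1)/(4\alpha_1)$, $L_0=(1+2\nu)L^2$ and $\beta_*=\gamma/(4L_0)$.

**Lemma 3.4.** *For $0<\beta\le\beta_*$, the mapping $S=S_\beta(\cdot,p)$ satisfies*

$$\|Sx-Sy\|^2+\nu\|(x-Sx)-(y-Sy)\|^2\le(1-2\gamma\beta+L_0\beta^2)\|x-y\|^2\le(1-\gamma\beta)\|x-y\|^2.\tag{3.2}$$

*Proof.* Put $w=(x-W_\theta x)-(y-W_\theta y)$. Since $W_\theta=(1-\alpha_1)I+\alpha_1T$ with $T$ nonexpansive,

$$\|W_\theta x-W_\theta y\|^2\le\|x-y\|^2-4\nu\|w\|^2.$$

Moreover, $\|Sx-Sy\|^2\le(1-2\gamma\beta+L^2\beta^2)\|W_\theta x-W_\theta y\|^2$, and the factor here is at least $1/2$. Finally,

$$\|(x-Sx)-(y-Sy)\|^2\le2\|w\|^2+2L^2\beta^2\|x-y\|^2.$$

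These three inequalities give (3.2). □

Hence $S_\beta(\cdot,p)$ has a unique fixed point $v(\beta,p)$, and $v$ is semialgebraic. Because $u$ enters $S_\beta$ additively, every $x\in\mathbb R^d$ satisfies

$$x=v\Big(\beta,\;u+\frac{x-S_\beta(x,p)}{\beta},\;\theta\Big).\tag{3.3}$$

Thus every iterate is an exact fixed point for slightly different data. This identity lets us transfer the regularity of $v$ to the iteration.

**Lemma 3.5.** *There are an integer $q\ge1$ and an open set $P_0\subset P$ with null complement such that each $p_0\in P_0$ is the centre of an open ball $V'$ with the following properties.*

1. *There are $s_0>0$ and an analytic mapping $\phi$ on $(-s_0,s_0)\times V'$, with bounded derivatives of each order, such that $v(s^q,p)=\phi(s,p)$ for $s>0$ and $z(p)=\phi(0,p)$.*
2. *If $0<\beta<s_0^q$ and $(w,\theta)\in V'$, then for every $u$ the mapping $S_\beta$ is analytic in $(x,p)$ near $(v(\beta,w,\theta),(u,\theta))$. Its derivatives of order $k\ge1$ at this point are $O(\beta^{-2k})$, uniformly in $(w,\theta)$.*

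*Proof.* (1) For $y\in C_\theta$, we have $S_\beta(y,p)=y+\beta(u-A_\theta y)$. So (3.2) gives

$$\|v(\beta,p)-y\|\le2\|u-A_\theta y\|/\gamma.$$

Thus $v(\cdot,p)$ is bounded for each $p$.

It suffices to treat one coordinate $f$ of $v$. Choose a nonzero square-free polynomial $G(\beta,p,\xi)$ vanishing on the graph of $f$. Its degree $l$ in $\xi$ is positive. Let $R(\beta,p)\not\equiv0$ be the product of the leading coefficient of $G$ in $\xi$, its discriminant, and a polynomial off whose zeros $f$ is continuous. Write $R=\beta^jR_1$ with $R_1(0,\cdot)\not\equiv0$, and suppose that $R_1(0,p_0)\ne0$.

In a small complex polydisc about $(0,p_0)$, the polynomial $R$ can vanish only where $\beta=0$. Off this hyperplane, the roots of $G$ form an unbranched $l$-fold covering of a space with fundamental group $\mathbb Z$. After substituting $\beta=s^{l!}$, the roots therefore become single-valued holomorphic functions. They have at most a pole along $s=0$, since the leading coefficient is a power of $\beta$ times a nonvanishing function.

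By continuity, $f$ agrees with one of these roots for real $p$ and $s>0$. Boundedness forces its Laurent coefficients of negative order to vanish for real $p$, and hence identically. Taking a common exponent $q$ for all coordinates and shrinking the neighbourhood gives $\phi$.

It remains to identify $\bar v=\phi(0,p)$. We have $v-W_\theta v=\beta(u-A_\theta W_\theta v)$, so $\bar v\in F(W_\theta)=C_\theta$. Since $I-W_\theta$ is monotone, $\langle u-A_\theta W_\theta v,v-y\rangle\ge0$ for $y\in C_\theta$. Letting $\beta\to0$ gives (2.1), so $\bar v=z(p)$.

(2) Put $\Phi(x,\theta)=(x-(I-\beta A_\theta)W_\theta x)/\beta$. Then $\Phi(\cdot,\theta)$ is $2/\beta$-Lipschitz, and $\Phi(v(\beta,w,\theta),\theta)=w$. Hence $D_wv$ is invertible, with inverse of norm at most $2/\beta$.

By the inverse function theorem, $(x,\theta)\mapsto(\Phi(x,\theta),\theta)$ is the analytic local inverse of $(w,\theta)\mapsto(v(\beta,w,\theta),\theta)$. The derivatives of the latter mapping are bounded by (1), and the inverse of its Jacobian is $O(1/\beta)$. So the derivatives of $\Phi$ of order $k$ are $O(\beta^{1-2k})$. The assertion follows from $S_\beta(x,p)=x+\beta(u-\Phi(x,\theta))$. □

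Now let $\beta_n=cn^{-a}$ with $c>0$ and $0<a\le1$. Put

$$\kappa=a/q,\qquad\varphi(t,p)=v(ct^{-a},p),\qquad S_n=S_{\beta_n}(\cdot,p).$$

Fix $p_0\in P_0$. If $a<1$, let $V\subset V'$ be a closed ball centred at $p_0$. If $a=1$, let $V=\{p_0\}$.

Let $\mathcal S^\sigma$ be the class of smooth functions $f(t,p)$, defined for large $t$ and $p\in V$, such that

$$(t\partial_t)^jD_p^kf=O(t^{-\sigma})\quad\text{uniformly on }V,\text{ for all }j,k\ge0.$$

When $a=1$, only $k=0$ is required. Exponents add under multiplication, and $\varphi-z\in\mathcal S^\kappa$.

Let $\psi$ be $\phi$ or one of its partial derivatives, and let $g\in\mathcal S^{\kappa/2}$. Integrating along a segment and using the chain rule, we obtain

$$\psi(c^{1/q}t^{-\kappa},u+g,\theta)-\psi(0,u,\theta)\in\mathcal S^{\kappa/2}.\tag{3.4}$$

**Lemma 3.6.** *For every $M>0$ there is $g\in\mathcal S^{\kappa/2}$ such that $y(t)=\varphi(t,u+g(t),\theta)$ satisfies, for large $n$ and uniformly on $V$,*

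$$y(n)-S_ny(n)=\beta_ng(n),\qquad\|y(n+1)-S_ny(n)\|\le K\beta_nn^{-M}.\tag{3.5}$$

*If $a<1$ and $\varphi-z\in\mathcal S^\sigma$ with $\sigma\ge\kappa$, then $g$ can be chosen so that $y-\varphi\in\mathcal S^{\sigma+1-a}$.*

*Proof.* The equality in (3.5) holds for every $g$, by the definition of $v$. Define

$$(\Lambda f)(t)=\frac{f(t)-f(t+1)}{ct^{-a}},\qquad y[g]=\varphi(t,u+g,\theta),\qquad\mathcal R[g]=g-\Lambda y[g].$$

Then $y(n+1)-S_ny(n)=\beta_n\mathcal R[g](n)$. So it suffices to find $g$ with $\mathcal R[g]\in\mathcal S^M$.

The operator $\Lambda$ maps $\mathcal S^\sigma$ into $\mathcal S^{\sigma+1-a}$. Hence $\mathcal R[0]=-\Lambda(\varphi-z)\in\mathcal S^\kappa$. Put $Z=D_uz(p)$. For $f,g\in\mathcal S^{\kappa/2}$, the mean value formula and (3.4) give $y[g+f]-y[g]=(Z+E)f$ with $E\in\mathcal S^{\kappa/2}$. Therefore

$$\mathcal R[g+f]=\mathcal R[g]+f-\Lambda\big((Z+E)f\big).\tag{3.6}$$

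We start from $g=0$ and improve $g$ repeatedly. Suppose that $\mathcal R[g]\in\mathcal S^\rho$ with $\rho\ge\kappa$.

*Case $a<1$.* Take $f=-\mathcal R[g]$. By (3.6), $\mathcal R[g+f]\in\mathcal S^{\rho+1-a}$, so finitely many steps reach $\mathcal S^M$. If $\varphi-z\in\mathcal S^\sigma$, then every correction lies in $\mathcal S^{\sigma+1-a}$, and hence so does $y-\varphi$.

*Case $a=1$.* Choose $\rho'\in[\rho-\kappa/4,\rho]$ different from $\operatorname{Re}(c/\lambda)$ for every nonzero eigenvalue $\lambda$ of $Z$. We claim that

$$f+\frac tcZf'=-\mathcal R[g]\tag{3.7}$$

has a solution in $\mathcal S^{\rho'}$. After triangularizing $Z$ over $\mathbb C$, back substitution reduces (3.7) to scalar equations $f+\lambda tf'/c=r$ with $r\in\mathcal S^{\rho'}$. If $\lambda=0$, take $f=r$. Otherwise put $\tau=c/\lambda$ and

$$f(t)=\tau t^{-\tau}\int_{t_*}^ts^{\tau-1}r(s)\,ds,$$

where $t_*$ is finite if $\operatorname{Re}\tau>\rho'$, and $t_*=\infty$ otherwise. Then $f=O(t^{-\rho'})$, and the equation $tf'=\tau(r-f)$ gives the same bound for every $(t\partial_t)^jf$. Taking the real part of the resulting vector solution proves the claim.

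By Taylor's formula, $\Lambda f+tf'/c\in\mathcal S^{\rho'+1}$. Hence (3.6) and (3.7) give

$$\mathcal R[g+f]\in\mathcal S^{\rho'+\kappa/2}\subset\mathcal S^{\rho+\kappa/4}.$$

Again, finitely many steps suffice. □

## 4. Main theorems

We first treat an arbitrary countable family.

**Theorem 4.1.** *Let $H$ be a separable real Hilbert space, and assume* (H). *Let $T_1,T_2,\dots$ be nonexpansive with $C=\bigcap_iF(T_i)\ne\emptyset$, and let $x_n$ be given by* (1.2). *Then, for every $h$ and $\mu$, we have $\dot x_n\rightharpoonup\dot z$ in $\mathcal H$ and*

$$\limsup_{n\to\infty}\|\dot x_n-\dot z\|_{\mathcal H}^2\le\frac{\Delta(C)}{\gamma}.$$

*Proof.* Each $x_n$ is Lipschitz. For large $n$, we have $\|I-\beta_nA\|\le1-\gamma\beta_n$, so

$$\operatorname{Lip}x_{n+1}\le(1-\gamma\beta_n)\operatorname{Lip}x_n+\beta_n.$$

The Lipschitz constants are therefore bounded. Theorem 2.1 and Lemma 3.1 give $\dot x_n\rightharpoonup\dot z$.

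Put $\eta_n=W_n\circ x_n$. Almost everywhere,

$$\|\dot\eta_n\|\le\|\dot x_n\|,\qquad\dot\eta_n=\dot x_{n+1}-\beta_n(h-A\dot\eta_n).$$

In particular, $\dot\eta_n-\dot x_{n+1}=O(\beta_n)$. Squaring and integrating, we obtain

$$\|\dot x_{n+1}\|_{\mathcal H}^2\le\|\dot x_n\|_{\mathcal H}^2+2\beta_n\langle h-A\dot x_{n+1},\dot x_{n+1}\rangle_{\mathcal H}+K\beta_n^2.$$

Put $E_n=\|\dot x_n\|_{\mathcal H}^2-\|\dot z\|_{\mathcal H}^2$. By weak convergence, $\|\dot x_n-\dot z\|_{\mathcal H}^2=E_n+o(1)$. Applying (3.1) with $g=\dot x_{n+1}$, we find nonnegative numbers $\varepsilon_n\to0$ such that

$$E_{n+1}\le E_n+2\beta_n(\Delta-\gamma E_{n+1}+\varepsilon_n).$$

Hence $s_n=\max\{E_n-\Delta/\gamma,0\}$ satisfies

$$s_{n+1}\le(1-\lambda_n)s_n+\lambda_n\varepsilon_n/\gamma,\qquad\lambda_n=\frac{2\gamma\beta_n}{1+2\gamma\beta_n}.$$

Lemma 2.1 gives $s_n\to0$. □

A *linear system* is a sequence $\mathbf T=\{T_i\}$ of metric projections onto closed half-spaces with nonempty intersection. For fixed $A$, a *method* assigns to every linear system a sequence of Lipschitz mappings $x_n^{\mathbf T}:H\to H$ with two properties.

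* For every $u$, the sequence $x_n^{\mathbf T}(u)$ converges weakly to the solution of (1.1).
* For each $\mathbf T$ and $n$, there is a number $m(n,\mathbf T)$ such that $x_n^{\mathbf T'}=x_n^{\mathbf T}$ whenever $T_i'=T_i$ for all $i\le m(n,\mathbf T)$.

Under (H), the iteration (1.2) is a method.

**Theorem 4.2.** *Let $H$ be a separable real Hilbert space, and assume* (H). *Let $C\ne H$ be nonempty, closed and convex, and fix $h$ and $\mu$. Then*

$$\limsup_{n\to\infty}\mathcal E(\dot x_n-\dot z)\ge\Delta(C)\tag{4.1}$$

*holds in each of the following situations:*

1. *for any given method, with some linear system whose intersection is $C$;*
2. *for the iteration* (1.2), *with some $C^\infty$ nonexpansive mapping $T_1$ satisfying $F(T_1)=C$, and with $T_i=I$ for $i\ge2$.*

Since $\mathcal E(g)\le\|A\|\|g\|_{\mathcal H}^2$, the worst asymptotic error of (1.2) lies between $\Delta/\|A\|$ and $\Delta/\gamma$. For $A=I$ it is exactly $\Delta$, and no method has a smaller one.

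*Proof.* By separability, $C=\bigcap_iH_i$, where $H_i=\{\ell_i\le0\}$ and the $\ell_i$ are continuous affine functions with $\|\nabla\ell_i\|=1$. Let $z_k$ be as in Lemma 3.3. By that lemma, it suffices to find $n_1<n_2<\cdots$ with

$$\mathcal E(\dot x_{n_k}-\dot z)>\mathcal E(\dot z_k-\dot z)-1/k.\tag{4.2}$$

(1) Put $i_1=1$, and suppose that $i_1<\dots<i_k$ have been chosen. Let $\mathbf T^k$ have $P_{H_j}$ in position $i_j$ for $j\le k$, and $P_{H_1}$ in every other position. On this system, the method converges weakly to $z_k$. By Lemma 3.1, its iterates satisfy (4.2) for some $n_k>n_{k-1}$. Choose $i_{k+1}>\max\{i_k,m(n_k,\mathbf T^k)\}$.

Let $\mathbf T$ have $P_{H_j}$ in position $i_j$ for every $j$, and $P_{H_1}$ elsewhere. Its intersection is $C$. Its $n_k$-th iterate equals that of $\mathbf T^k$, so (4.2) holds for all $k$.

(2) Choose a smooth function $\chi:\mathbb R\to[0,1]$ that vanishes exactly on $(-\infty,0]$, has bounded derivatives of each order, and satisfies $0\le\chi'\le1$. For numbers $0<t_i\le2^{-i}$, put

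$$T^{(k)}x=x-\sum_{i\le k}t_i\,\chi(\ell_i(x))\nabla\ell_i\qquad(1\le k\le\infty).$$

Each $T^{(k)}$ is smooth and is a convex combination of nonexpansive mappings. Taking the inner product of $x-T^{(k)}x$ with $x-y$, for $y\in C$, shows that $F(T^{(k)})=\bigcap_{i\le k}H_i$.

Suppose that $t_1,\dots,t_k$ have been chosen. By Theorem 2.1 and Lemma 3.1, the iteration with $T_1=T^{(k)}$ satisfies (4.2) for some $n_k>n_{k-1}$. The point $x_{n_k}(u)$ depends continuously on $T_1$ with respect to uniform convergence. By Lemma 3.1 again, there is $\varepsilon_k>0$ such that (4.2) persists for every nonexpansive $T_1$ with $\sup\|T_1-T^{(k)}\|\le\varepsilon_k$.

Choose $t_{k+1}=2^{-k-1}\min\{1,\varepsilon_1,\dots,\varepsilon_k\}$. Then $T_1=T^{(\infty)}$ satisfies (4.2) for every $k$. □

We now show that this obstruction disappears for finitely many semialgebraic mappings. Below, $D$ denotes differentiation with respect to all the data $p=(u,\theta)$.

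**Theorem 4.3.** *Assume* (S). *Let $\beta_n=cn^{-a}$ with $c>0$, let $x_1(p)$ be semialgebraic, and let*

$$x_{n+1}(p)=\beta_nu+(I-\beta_nA_\theta)W_nx_n(p),$$

*where $W_n$ is generated by the mappings $T_{i,\theta}$.*

1. *Suppose that $0<a<1$. Then there are $\kappa>0$ and an open subset of $P$ with null complement, each point of which has a neighbourhood with the following properties. On it, $z$ and all $x_n$ with $n$ large are analytic, and $\|x_n-z\|=O(n^{-\kappa})$ uniformly. Moreover, for all $k,M\ge1$ there is $K$ such that, on this neighbourhood and for these $n$,*
$$\|D^kx_n(p)-D^kz(p)\|\le K\big(\|x_n(p)-z(p)\|+n^{-M}\big).$$
2. *Suppose that $a=1$ and $c\gamma\ge1$. Then $x_n(p)\to z(p)$ and $Dx_n(p)\to Dz(p)$ for almost every $p\in P$.*

*Proof.* After removing a closed null set from $P_0$, we may assume that $x_1$ and $p\mapsto A_\theta z(p)$ are continuous on $P_0$. Fix $p_0\in P_0$, and take $V\subset V'\subset P_0$ as in Section 3. Since

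$$\|x_{n+1}-z\|\le(1+L\beta_n)\|x_n-z\|+\beta_n\|u-A_\theta z\|,$$

each $x_n$ is bounded on $V$. From now on $n$ is large, so that $x_{n+1}=S_nx_n$ and (3.2) applies.

Given $M\ge2$, take $g$ and $y$ from Lemma 3.6. Put

$$e_n=x_n-y(n),\qquad r_n=(x_n-S_nx_n)-(y(n)-S_ny(n)),\qquad u_n=u+\frac{x_n-x_{n+1}}{\beta_n}.$$

By (3.3) and (3.5),

$$x_n=v(\beta_n,u_n,\theta),\qquad u_n=u+g(n)+\frac{r_n}{\beta_n},\tag{4.3}$$

$$\|e_{n+1}-(S_nx_n-S_ny(n))\|\le K\beta_nn^{-M}.\tag{4.4}$$

*Proof of* (1). By (3.2) and (4.4),

$$\|e_{n+1}\|\le(1-\gamma\beta_n/2)\|e_n\|+K\beta_nn^{-M}.$$

Since $a<1$, we eventually have $\gamma\beta_n/4\ge M/n$. If $\|e_n\|\le K'n^{-M}$ with $K'\ge4K/\gamma$, it follows that

$$\|e_{n+1}\|\le(1-M/n)K'n^{-M}\le K'(n+1)^{-M}.$$

Hence

$$\sup_V\|e_n\|=O(n^{-M}).\tag{4.5}$$

Take $M=2$ for the moment. Since $\|r_n\|\le2\|e_n\|$, (4.3) shows that $u_n\to u$ uniformly on $V$. By Lemma 3.5(2), there is $n_0$ such that $S_{\beta_n}$ is analytic near $(x_n(p),p)$ for all $n\ge n_0$ and $p\in V$. Its derivatives of each order there are bounded by a power of $n$.

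The semialgebraic mapping $x_{n_0}$ is analytic off a closed null set. Let $V_1\subset V$ be any closed ball avoiding that set. Then every $x_n$ with $n\ge n_0$ is analytic on $V_1$.

Differentiating the recursion $k$ times gives

$$D^kx_{n+1}=(D_xS_{\beta_n})D^kx_n+Q_{n,k}.$$

Here $Q_{n,k}$ is a fixed polynomial in derivatives of $S_{\beta_n}$ and in the $D^jx_n$ with $1\le j<k$. Since $\|D_xS_{\beta_n}\|\le1$, induction on $k$ yields

$$\|x_n\|_{C^k(V_1)}=O(n^{b_k}),$$

with exponents $b_k\ge0$ that do not involve $M$. The derivatives of $y(n)$ are bounded, by (3.4). Thus (2.3) and (4.5) give, for every $M\ge2$,

$$\sup_{V_1}\|D^ke_n\|=O\big(n^{-(M-kb_{k+1})/(k+1)}\big).\tag{4.6}$$

Taking $M$ large makes this smaller than any prescribed power of $1/n$.

If $\phi(s,\cdot)=z$ for all $s$, then $\varphi-z$ belongs to every $\mathcal S^\sigma$. By Lemma 3.6 and (4.6), each derivative of $x_n-z$ then decays faster than every power of $1/n$.

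Otherwise, write $\phi(s,p)-z(p)=s^j\psi(s,p)$, with $j\ge1$, $\psi$ analytic and $\psi(0,\cdot)\not\equiv0$. Apply the last assertion of Lemma 3.6 with $\sigma=j\kappa$. Together with (4.6), it gives

$$n^{j\kappa}(x_n-z)\to c^{j/q}\psi(0,\cdot)\quad\text{in }C^k(V_1)\text{ for every }k.$$

The zeros of $\psi(0,\cdot)$ form a relatively closed null set. If $V_1$ avoids this set too, then $\|x_n-z\|$ is of exact order $n^{-j\kappa}$ on $V_1$, and each derivative of $x_n-z$ is $O(n^{-j\kappa})$.

In both cases the assertion holds near almost every point of $V$. Since countably many balls $V$ cover $P_0$, this proves (1).

*Proof of* (2). Almost every $p\in P_0$ is a point of differentiability of all the semialgebraic mappings $x_n$. Fix such a point $p=p_0$, and take $M=2$. Since $c\gamma\ge1$, the middle factor in (3.2) is at most $1-2/n+K/n^2$. So (4.4) gives

$$n\|e_{n+1}\|\le(1+K/n^2)(n-1)\|e_n\|+K/n^2.$$

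Hence $\|e_n\|=O(1/n)$, and $x_n\to z(p)$. Now use (3.2) and (4.4) again, keeping the second term on the left of (3.2). We get

$$n^2\|e_{n+1}\|^2+\nu n^2\|r_n\|^2\le(n-1)^2\|e_n\|^2+K/n^2.$$

Summing over $n$ yields

$$\sum_n\|r_n/\beta_n\|^2<\infty.\tag{4.7}$$

In particular, $u_n\to u$. By (4.3) and Lemma 3.5(2), $S_{\beta_n}$ is analytic near $(x_n,p)$ for large $n$.

Fix a direction $h\in\mathbb R^{d+m}$, and put

$$X_n=Dx_n(p)h,\qquad\widehat X_n=Dv(\beta_n,u_n,\theta)h,\qquad Y_n=Dv(\beta_n,u+g(n),\theta)h.$$

By (3.4), $Y_n\to Dz(p)h$, and the numbers $d_n=\|Y_{n+1}-Y_n\|=O(n^{-1-\kappa/2})$ are summable. By (4.3), (4.7) and the boundedness of $D^2\phi$, the vectors $\delta_n=\widehat X_n-Y_n$ satisfy $\sum\|\delta_n\|^2<\infty$.

Put $B_n=D_xS_{\beta_n}(x_n,p)$. Differentiate the recursion at $p$, and differentiate the equation $v=S_{\beta_n}(v,\cdot)$ at $(u_n,\theta)$. The derivatives of $S_{\beta_n}$ do not depend on $u$, so subtraction gives

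$$X_{n+1}-\widehat X_n=B_n(X_n-\widehat X_n).$$

Put $\xi_n=X_n-\widehat X_n$ and $w_n=\xi_n-B_n\xi_n$. The infinitesimal form of (3.2) is

$$\|B_n\xi_n\|^2+\nu\|w_n\|^2\le(1-\gamma\beta_n)\|\xi_n\|^2.$$

Since $X_n-Y_n=\xi_n+\delta_n$ and $X_{n+1}-Y_n=B_n\xi_n+\delta_n$, we obtain

$$\begin{aligned}\|X_{n+1}-Y_n\|^2-\|X_n-Y_n\|^2&=\|B_n\xi_n\|^2-\|\xi_n\|^2-2\langle w_n,\delta_n\rangle\\&\le-\gamma\beta_n\|\xi_n\|^2+\|\delta_n\|^2/\nu.\end{aligned}$$

Put $s_n=\|X_n-Y_n\|^2$. We have

$$\|\xi_n\|^2\ge s_n/2-\|\delta_n\|^2,\qquad s_{n+1}\le(1+d_n)\|X_{n+1}-Y_n\|^2+d_n+d_n^2.$$

Therefore

$$s_{n+1}\le(1+d_n)(1-\gamma\beta_n/2)s_n+K(\|\delta_n\|^2+d_n).$$

It follows first that $\{s_n\}$ is bounded, and then, by Lemma 2.1, that $s_n\to0$. Hence $Dx_n(p)h\to Dz(p)h$. □

*Remark.* The exceptional sets in Theorem 4.3 are null in the pair $(u,\theta)$, and nothing is claimed for a prescribed $u$. The case $a=1$, $c\gamma<1$ is left open.

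## 5. Applications

We first characterize the constraint sets for which differentiating (1.2) is valid under every description of the set.

**Theorem 5.1.** *Let $H=\mathbb R^d$, and assume* (H). *For a nonempty closed convex set $C\ne H$, the following are equivalent:*

1. *$Dx_n\to Dz$ in $L^2_{\rm loc}$ for every sequence of nonexpansive mappings with common fixed point set $C$;*
2. *the same holds for every linear system with intersection $C$;*
3. *$Dz(u)\,A\,Dz(u)=Dz(u)$ for almost every $u$.*

*Proof.* The mapping $z$ is the gradient of the convex function $u\mapsto\max_{x\in C}\{\langle u,x\rangle-\frac12\langle Ax,x\rangle\}$. So $Dz$ is symmetric almost everywhere, and $Dz-Dz\,A\,Dz$ is positive semidefinite by (2.2).

Let $\mu$ be the standard Gaussian measure. Then $u+th$ has a positive continuous density. Hence (3) holds if and only if $\Delta=0$ for every basis vector $h$. Since the Jacobians are uniformly bounded, their convergence in $L^2_{\rm loc}$ is equivalent to $\dot x_n\to\dot z$ in $\mathcal H$ for these $h$.

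Now Theorem 4.1 gives (3)⇒(1), Theorem 4.2 gives (2)⇒(3), and (1)⇒(2) is clear. □

*Remark.* Condition (3) fails for the unit disc with $A=I$. By Theorem 4.2, the Jacobians can then fail to converge even in measure, both for countably many half-planes and for one $C^\infty$ mapping. So neither finiteness nor semialgebraicity can be removed from Theorem 4.3.

The next result applies to problems with infinitely many active constraints.

**Theorem 5.2.** *Under the assumptions of Theorem 4.1, suppose that $C$ is polyhedric. Then, for all $u,h\in H$,*

$$\int_0^1\Big\|\frac d{dt}x_n(u+th)-\frac d{dt}z(u+th)\Big\|^2dt\to0.$$

*Proof.* Take $\mu$ to be the point mass at $u$, and use Lemma 3.2 and Theorem 4.1. □

An example is the obstacle set $\{x\in H_0^1(\Omega):x\ge0\}$ on a bounded domain $\Omega$, which is polyhedric by [15]. It is described by the countably many constraints $\int_Bx\ge0$, where $B\subset\Omega$ ranges over the balls with rational centre and radius.

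Finally, we consider best approximation with Halpern's step sizes.

**Theorem 5.3.** *Let $C_1,\dots,C_N\subset\mathbb R^d$ be closed convex semialgebraic sets with nonempty intersection $C$. Let $W$ be the W-mapping generated by their metric projections, and let*

$$x_1=u,\qquad x_{n+1}=\frac1n\,u+\Big(1-\frac1n\Big)Wx_n.$$

*Then $Dx_n\to DP_C$ almost everywhere, and in $L^r_{\rm loc}$ for every $1\le r<\infty$.*

*Proof.* The projections are semialgebraic. Apply the proof of Theorem 4.3(2), which is unaffected by the first $N$ steps, with $m=0$, $A=I$ and $c=\gamma=1$. Each $x_n$ is nonexpansive in $u$, so dominated convergence gives the last assertion. □

*Remark.* Theorem 5.3 applies when there is no Karush–Kuhn–Tucker system to differentiate. In the space of symmetric $3\times3$ matrices, let $C_1$ be the positive semidefinite cone and let $C_2=\{X:X_{33}=0\}$. Then

$$u=\begin{pmatrix}U&w\\w^{\mathsf T}&\tau\end{pmatrix}\quad\text{has}\quad P_Cu=\begin{pmatrix}U_+&0\\0&0\end{pmatrix},$$

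where $U_+$ is the positive part of $U$. A multiplier for $C_1$ would be a positive semidefinite matrix with upper left block $U_+-U$ and off-diagonal block $-w$. This forces $w$ into the range of $U_+-U$.

Hence no multiplier exists on the open set where $U$ is indefinite and $w$ lies outside that range. On this set $DP_C$ also has an eigenvalue in $(0,1)$, so condition (3) of Theorem 5.1 fails. The Jacobians nevertheless converge almost everywhere when $C$ is described by $C_1$ and $C_2$, although they fail to converge for some description of the same set by countably many linear inequalities.
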